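# The Information Bottleneck of a Totally Positive Channel: One-Dimensional Structure and a Fully Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the information bottleneck (IB) amounts to finding the convex envelope of a non-convex function on the simplex of input distributions. This is manageable for binary inputs, but in general it is NP-hard even to inverse-polynomial accuracy. We show that the non-convex step reduces to a search along curves whenever the channel from $X$ to $Y$ is totally positive of order three ($\mathrm{TP}_3$). For every finite $\mathrm{TP}_3$ channel, input distribution and rate, we compute an encoder that meets the rate constraint and is within $\varepsilon$ nats of the global optimum. The algorithm is deterministic and runs in time polynomial in the input size and $1/\varepsilon$. After quantization, it covers scalar Gaussian perturbations, in either direction, of any variable with a finite second moment.

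If the entries and $2\times2$ minors of the $\mathrm{TP}_3$ channel are also strictly positive, the reduction takes an exact form. Every locally optimal posterior is the limit of a Blahut–Arimoto-type iteration started on two adjacent input symbols. Consequently, at rates between $0$ and $H(X)$, every optimal encoder has a monotone likelihood ratio.

## I. Introduction

The information bottleneck [1] asks how much a rate-limited summary $T$ of an observation $X$ can reveal about a target $Y$. Its value is

$$\mathsf{IB}(R):=\sup\{I(Y;T):\ Y-X-T,\ I(X;T)\le R\}.\tag{1}$$

The same function is the fundamental limit of noisy source coding under logarithmic loss and of testing against independence; see [3].

Witsenhausen and Wyner [2] reduced (1) to finding the lower convex envelope of

$$F_\beta(Q):=H(QW)-\beta H(Q),\qquad W:=P_{Y|X},$$

where $Q$ ranges over the distributions on $\mathcal X$. Asoodeh and Calmon [3] built a general method for bottleneck problems on this reduction and carried it out for binary sources, where $Q$ is a single number. For the two basic continuous models, $Y=X+\sigma N^{\mathsf G}$ and $X=Y+\sigma N^{\mathsf G}$, they gave upper bounds, and they obtained the exact value in the jointly Gaussian case.

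For larger alphabets the envelope is high-dimensional, and no efficient general method should be expected. Bruno and Vaccaro [7] proved that approximating $\mathsf{IB}(R)$ within $1/(96|\mathcal X|^{1+\alpha})$ is NP-hard for every fixed $\alpha>0$.

This paper shows that the standard scalar models avoid this obstruction. Their channel matrices are $\mathrm{TP}_3$, meaning that all minors of order at most three are non-negative. For such channels the simplex can be replaced by a curve. Our contributions are as follows.

- We prove a one-sided concavity property for channels with a monotone likelihood ratio (Lemma 2). Cut the input alphabet anywhere. Starting from a locally optimal posterior, the objective is concave over all monotone attenuations of at least one of the two tails.

- For $\mathrm{TP}_3$ channels with positive entries and positive $2\times2$ minors, we show that a one-parameter family of initializations reaches every locally optimal posterior (Theorem 1). It follows that every finite $\mathrm{TP}_3$ channel has an optimal encoder with a monotone likelihood ratio (Corollary 1).

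- We prove a finite-time version that needs no lower bound on the minors (Theorem 2). From it we derive a **fully polynomial additive approximation scheme for $\mathsf{IB}(R)$ on all finite $\mathrm{TP}_3$ channels** (Theorem 4). The input distribution is arbitrary, and neither alphabet is bounded.

- We apply the scheme to both scalar Gaussian perturbation models under a second-moment assumption (Corollary 2). We also apply it to the slope $\mathsf{IB}'(0)$, with an additional polynomial dependence on $1/\min_xP_X(x)$ (Corollary 3).

### A. Related Work

Closed forms for (1) are known in special cases, including binary symmetric channels [2], [4], Gaussian pairs [5], and Hamming channels with uniform input [6]. For a binary target in Gaussian noise, analytic lower bounds are given in [9]. Discretizing a simplex approximates (1) at a cost exponential in an alphabet size; see [10] for a related cardinality bound. The iteration of [1] has no guarantee of global optimality.

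Global algorithms exist for some neighboring problems. Kurkoski and Yagi [11] find optimal deterministic quantizers for a binary target. Gautier, Hein and Tudisco [12] compute norms of non-negative matrices when the associated iteration is a contraction. The iteration studied here can have many stable fixed points. To our knowledge, a guarantee such as Theorem 4 was not known even for quantized Gaussian channels.

The closest structural result is due to Tang and Chen [8]. For binary $X$, they show that the ratio of the second derivatives of $H(QW)$ and $H(Q)$ is concave. This implies the case $|\mathcal X|=2$ of Lemma 2.

Several of our tools are classical. Variation diminution is treated in [13]. Counting sign changes along a trajectory comes from the theory of scalar parabolic equations [14], and the planar projection in the proof of Lemma 3 is in the spirit of [15]. Theorem 1 is analogous to Singer's theorem [16], which finds the stable orbits of certain interval maps from a few distinguished starting points.

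### B. Notation

Logarithms are natural, $[n]:=\{1,\dots,n\}$, $\bar a:=1-a$, and $N^{\mathsf G}\sim\mathcal N(0,1)$. Except in Section III-C, we take $\mathcal X=[n]$ and $\mathcal Y=[m]$ with $n,m\ge2$, and $P_X$ has full support. The point mass at $x$ is $\delta_x$. We write $\mathbb E_Q$ for expectation when $X\sim Q$ and $Y$ is the output of $W$. A function on $[n]$ is *unimodal* if it is non-decreasing up to some point and non-increasing afterwards. Accuracy parameters $\varepsilon$ lie in $(0,1)$.

We use the following standard continuity bound [18].

**(C)** Suppose $U$ takes at most $k$ values, and two laws of $(U,V)$ are within total variation $\tau\le1/2$. Then their values of $H(U|V)$ differ by $O(\tau\log(k/\tau))$, whatever the alphabet of $V$.

## II. Totally Positive Channels: Definitions and Structural Properties

This section describes the optimal posteriors of a totally positive channel. Its proofs are in Appendix A.

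**Definition 1.** A matrix is $\mathrm{TP}_r$ if all its minors of order at most $r$ are non-negative. A $\mathrm{TP}_3$ channel is *strict* if all its entries and $2\times2$ minors are positive.

Thus $\mathrm{TP}_2$ is the monotone likelihood ratio property. The following channels are $\mathrm{TP}_3$ [13]:

- one-parameter exponential families, ordered by natural parameter and sufficient statistic, such as the Gaussian, Poisson and binomial channels;
- channels that add Laplace, logistic or exponential noise;
- all channels with a binary input or a binary output, after sorting the other alphabet by likelihood ratio.

The class is closed under cascading, under Bayes reversal with any prior, and under quantizing either variable into intervals.

### A. The Envelope and Its Iteration

For now, assume that $W_{\min}:=\min_{x,y}W(y|x)>0$. Fix $\beta>0$ and $g\in\mathbb R^n$, put $\lambda:=1/\beta$, and define

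$$J(Q):=\langle g,Q\rangle-\lambda F_\beta(Q)=\langle g,Q\rangle+H(Q)-\lambda H(QW).\tag{2}$$

The maximizers of $J$ are the points where a supporting hyperplane touches $F_\beta$. Maximizing $J$ for each $g$ therefore determines the envelope. Define the map

$$(\mathsf BQ)(x)\ \propto\ \exp\Big(g(x)+\lambda\sum_yW(y|x)\log (QW)(y)\Big).\tag{3}$$

This is the self-consistent update of [1], applied to a single posterior with $g$ held fixed.

We give a positive distribution $Q$ the coordinates

$$a_x(Q):=\log\frac{Q(x+1)}{Q(x)},\qquad x\in[n-1],$$

and set $d(Q,Q'):=\|a(Q)-a(Q')\|_1$.

Write $Q\preceq Q'$ if $Q(x)Q'(x')\ge Q(x')Q'(x)$ for all $x<x'$. This likelihood ratio order implies the stochastic order. For positive distributions it means $a(Q)\le a(Q')$. We denote by $Q\vee Q'$ and $Q\wedge Q'$ the distributions whose coordinates are the coordinatewise maximum and minimum.

Finally, for positive $Q'$, we say that $Q$ is *narrower* than $Q'$, written $Q\lhd Q'$, if $Q/Q'$ is unimodal. For positive $Q$, this means that no negative coordinate of $a(Q)-a(Q')$ precedes a positive one.

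**Lemma 1.** *Let $W$ be $\mathrm{TP}_3$ with positive entries.*

1. *$J(\mathsf BQ)\ge J(Q)+D_{\mathsf{KL}}(Q\|\mathsf BQ)$.*
2. *If $Q\preceq Q'$, then $\mathsf BQ\preceq\mathsf BQ'$. If moreover $W$ is strict and $Q\ne Q'$ are positive, then $a(\mathsf BQ)<a(\mathsf BQ')$ in every coordinate.*
3. *If $Q\lhd Q'$, then $\mathsf BQ\lhd\mathsf BQ'$.*
4. *For positive $Q,Q'$, we have $d(\mathsf BQ,\mathsf BQ')\le\lambda\, d(Q,Q')$.*
5. *Every $Q$ satisfies $\mathsf B\delta_1\preceq\mathsf BQ\preceq\mathsf B\delta_n$, and $d(\mathsf B\delta_1,\mathsf B\delta_n)\le L:=2\lambda\log(1/W_{\min})$.*

### B. One-Sided Concavity

The next lemma turns local optimality into concavity on a large set. It needs only $\mathrm{TP}_2$.

**Lemma 2.** *Let $W$ be $\mathrm{TP}_2$ with positive entries, let $Q^\star$ be a local maximizer of $J$, and let $e\in[n-1]$. Then $Q^\star$ is a positive fixed point of $\mathsf B$, and $J$ is concave on at least one of the convex sets*

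$$\mathcal C_e^+:=\{Q>0:\ Q/Q^\star\text{ is non-decreasing, and constant on }\{e+1,\dots,n\}\},$$

$$\mathcal C_e^-:=\{Q>0:\ Q/Q^\star\text{ is non-increasing, and constant on }\{1,\dots,e\}\}.$$

To see its use, suppose that $Q$ is positive and narrower than $Q^\star$. Then $Q\vee Q^\star\in\mathcal C_e^+$ and $Q\wedge Q^\star\in\mathcal C_e^-$ for a common $e$. These two distributions carry the left and right tails of $Q/Q^\star$, respectively, and the lemma controls one of them.

### C. Location of the Optimal Posteriors

Consider the polygonal path through $\delta_1,\dots,\delta_n$ and its images under $\mathsf B$:

$$\Gamma_0(x+s):=\bar s\,\delta_x+s\,\delta_{x+1}\quad(x\in[n-1],\ s\in[0,1]),\qquad\Gamma_k:=\mathsf B^k\circ\Gamma_0.$$

By Lemma 1, each $\Gamma_k$ is a continuous $\preceq$-monotone curve on $[1,n]$. A distribution supported on two adjacent symbols is narrower than every positive distribution. Hence

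$$\Gamma_k(\theta)\lhd\mathsf B^kQ\qquad\text{for all }\theta,\text{ all }k,\text{ and all positive }Q.\tag{4}$$

**Theorem 1.** *Let $W$ be a strict $\mathrm{TP}_3$ channel. For every $\lambda>0$, every $g$, and every local maximizer $Q^\star$ of $J$, there is a $\theta\in[1,n]$ such that*

$$\lim_{k\to\infty}\Gamma_k(\theta)=Q^\star.$$

*In particular, the local maximizers of $J$ are totally ordered by $\preceq$.*

For binary $X$, the path $\Gamma_0$ is the whole simplex. Theorem 1 says that one parameter still suffices for every alphabet size.

**Corollary 1.** *If $W$ is a strict $\mathrm{TP}_3$ channel and $0<R<H(X)$, then every finite-valued $T$ attaining $\mathsf{IB}(R)$ can be relabeled so that $P_{XT}$ is $\mathrm{TP}_2$. For an arbitrary $\mathrm{TP}_3$ channel and any $R\ge0$, some optimal $T$ has this property.*

In other words, an optimal encoder can be taken to be a randomized monotone quantizer of $X$. This fails for general channels. For the Hamming channels of [6] with $n\ge3$, the optimal posteriors include all permutations of a non-uniform vector, and these do not form a chain.

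## III. Evaluation of IB

We now make Theorem 1 quantitative. The proofs for this section are in Appendix B.

### A. Finite-Time Guarantees

The minors of a channel can vanish or be exponentially small, so we need estimates that do not involve them. Put $\mu:=\max\{1,\lambda\}$ and

$$K(\eta):=\big\lceil 2(1+16n\mu L/\eta)^3\big\rceil.$$

This number does not depend on $g$.

**Lemma 3.** *Let $W$ be $\mathrm{TP}_3$ with positive entries. For every $\theta\in[1,n]$ and $\eta>0$, some $j\in[K(\eta)]$ satisfies $d(\Gamma_j(\theta),\Gamma_{j+1}(\theta))\le\eta$.*

The ascent property in Lemma 1 controls only the movement of symbols with appreciable probability. Lemma 3 controls all likelihood ratios, which is what the order argument requires.

Call $Q$ *$\eta$-optimal* if $J(Q)\ge\max J-\eta$.

**Theorem 2.** *Let $W$ be $\mathrm{TP}_3$ with positive entries, let $Q^\star$ be a global maximizer of $J$, and let $K=K(\eta)$. Then there are $\theta\in[1,n]$ and $\eta$-optimal distributions $Q',Q''$ such that*

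$$Q'\preceq\Gamma_K(\theta)\preceq Q''\qquad\text{and}\qquad Q'\preceq Q^\star\preceq Q''.$$

### B. A Fully Polynomial Algorithm

A suitable small tilt of $g$ forces all nearly optimal distributions to have nearly the same mean. Theorem 2 then places $\Gamma_K(\theta)$ close to $Q^\star$. This gives a three-step procedure for maximizing $J$:

- For each $t$ in a short grid near zero, form the curve $\Gamma_K$ with $g(x)+tx$ in place of $g(x)$.
- By bisection in $\theta$, list points of this curve whose means form a fine net of the range of its means.
- Return the listed point with the largest value of $J$.

**Theorem 3.** *Let $W$ be $\mathrm{TP}_3$ with positive entries. With the parameters given in Appendix B, the procedure returns an $\varepsilon$-optimal distribution. It runs in time polynomial in $n$, $m$, $\lambda$, $\|g\|_\infty$, $\log(1/W_{\min})$, $1/\varepsilon$ and the input length.*

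What remains of the IB problem is convex, and we obtain the main result.

**Theorem 4.** *There is a deterministic algorithm that takes a rational distribution $P_X$, a rational $\mathrm{TP}_3$ channel $W$, and rationals $R\ge0$ and $\varepsilon\in(0,1)$, and returns an encoder $P_{T|X}$ with*

$$I(X;T)\le R\qquad\text{and}\qquad I(Y;T)\ge\mathsf{IB}(R)-\varepsilon.$$

*Its running time is polynomial in $|\mathcal X|$, $|\mathcal Y|$, $1/\varepsilon$ and the input length. Zero entries and zero minors are allowed. The same holds for real inputs whose entries can be read to polynomially many bits.*

By [7], no algorithm has this guarantee for all channels unless $\mathrm P=\mathrm{NP}$.

### C. Gaussian Perturbations

The two continuous models of [3] become $\mathrm{TP}_3$ channels after quantization, whatever the law of the unperturbed variable.

**Corollary 2.** *Let $Y=X+\sigma N^{\mathsf G}$ or $X=Y+\sigma N^{\mathsf G}$, where $\sigma>0$. Suppose the unperturbed variable is real, independent of $N^{\mathsf G}$, and has second moment at most $\sigma^2S$, where $S\ge1$. Then there are interval quantizations $\hat X,\hat Y$ with $\mathrm{poly}(S,1/\varepsilon)$ cells such that $P_{\hat Y|\hat X}$ is $\mathrm{TP}_3$ and, for all $R\ge0$,*

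$$0\le\mathsf{IB}(P_{XY},R)-\mathsf{IB}(P_{\hat X\hat Y},R)\le\varepsilon/2.$$

*Hence, given $P_{\hat X}$ and $P_{\hat Y|\hat X}$ to polynomially many bits, an encoder of rate at most $R$ that is within $\varepsilon$ of $\mathsf{IB}(P_{XY},R)$ can be computed in time $\mathrm{poly}(S,1/\varepsilon)$.*

### D. The Slope at Zero

The slope of the IB curve at the origin is the strong data processing constant [19], [3]:

$$\beta_{\mathsf{IB}}=\lim_{R\downarrow0}\frac{\mathsf{IB}(R)}R=\sup_{Q\ne P_X}\frac{D_{\mathsf{KL}}(QW\|P_Y)}{D_{\mathsf{KL}}(Q\|P_X)}.\tag{5}$$

**Corollary 3.** *For a finite $\mathrm{TP}_3$ channel, $\beta_{\mathsf{IB}}$ can be computed within additive error $\varepsilon$ in time polynomial in the input length, $1/\varepsilon$ and $1/\min_xP_X(x)$.*

## IV. Summary and Concluding Remarks

For $\mathrm{TP}_3$ channels, the envelope method remains essentially one-dimensional on alphabets of any size. Total positivity keeps the curves $\Gamma_k$ narrower than every optimal posterior, and one-sided concavity prevents them from stalling away from it. This yields monotone optimal encoders and a fully polynomial algorithm for the whole IB curve.

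The exponents in our running time are large, and we have not tried to reduce them. The results concern the single-posterior map (3). They do not assert that the usual iteration on a whole encoder converges to a global optimum. We leave open whether $\mathrm{TP}_2$ alone suffices for Theorem 4, and whether the dependence on $1/\varepsilon$ can be made polylogarithmic.

## Appendix A: Proofs from Section II

**Proof of Lemma 1.** For any $Q'$, non-negativity of $D_{\mathsf{KL}}(Q'W\|QW)$ gives

$$J(Q')\ge\langle g,Q'\rangle+H(Q')+\lambda\sum_y(Q'W)(y)\log(QW)(y)=\log Z-D_{\mathsf{KL}}(Q'\|\mathsf BQ),$$

where $Z$ is the normalizer in (3). Equality holds at $Q'=Q$. Taking $Q'=\mathsf BQ$ proves part 1.

Let $M$ be a stochastic $\mathrm{TP}_3$ matrix with positive entries. Its rows increase stochastically, so $M$ preserves non-decreasing functions. If its $2\times2$ minors are positive, it maps non-constant non-decreasing functions to strictly increasing ones.

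The matrix $M$ also preserves unimodality. This is classical [13], but the proof is short. Suppose that $f$ is unimodal and that, for some $i_1<i_2<i_3$,

$$Mf(i_2)<c<\min\{Mf(i_1),Mf(i_3)\}.$$

The set $\{f>c\}$ is a non-empty interval. For $r=1,2,3$, sum $M(i_r,j)|f(j)-c|$ over the indices $j$ to the left of this interval, inside it, and to its right. Divide by the middle sum to get a row $(\alpha_r,1,\gamma_r)$.

By multilinearity, the three rows form a $\mathrm{TP}_3$ matrix. In particular, $\alpha_r$ is non-increasing and $\gamma_r$ is non-decreasing. With $s_r:=\alpha_r+\gamma_r$, our assumption says $s_2>1>\max\{s_1,s_3\}$, which forces $\alpha_2>\alpha_3$. The determinant of the matrix is then

$$(\alpha_1-\alpha_2)(s_3-s_2)+(\alpha_2-\alpha_3)(s_1-s_2)<0,$$

a contradiction.

Now observe that

$$\log\frac{\mathsf BQ}{\mathsf BQ'}=\lambda W\log\frac{QW}{Q'W}+\text{const},\qquad\frac{QW}{Q'W}(y)=\mathbb E_{Q'}\Big[\frac Q{Q'}(X)\,\Big|\,Y=y\Big],\tag{6}$$

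where the second identity requires $Q'>0$. Both $W$ and the posterior kernel under $Q'$ are $\mathrm{TP}_3$, and both are strict if $W$ is. This proves part 3, and part 2 for positive distributions. For general $Q\preceq Q'$, the Cauchy–Binet formula gives $QW\preceq Q'W$, so the first identity suffices.

If $Q$ and $Q'$ are positive and comparable, then $d(Q,Q')$ is the oscillation (maximum minus minimum) of $\log(Q/Q')$. By (6), applying $\mathsf B$ multiplies this oscillation by at most $\lambda$. In general, $\mathsf BQ$ and $\mathsf BQ'$ both lie between $\mathsf B(Q\wedge Q')$ and $\mathsf B(Q\vee Q')$, and $d(Q\wedge Q',Q\vee Q')=d(Q,Q')$. This proves part 4.

Part 5 follows from $\delta_1\preceq Q\preceq\delta_n$ and the first identity in (6). ∎

**Proof of Lemma 2.** The entropy $H(Q)$ has infinite inward slope at the boundary of the simplex, while $H(QW)$ is smooth. Hence $Q^\star>0$. At any positive $Q$,

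$$\nabla J(Q)=\log(\mathsf BQ/Q)+\text{const},\tag{7}$$

so $\mathsf BQ^\star=Q^\star$. For $\mathbb E_Q\psi(X)=0$, we also have

$$\frac{d^2}{ds^2}J(Q+sQ\psi)\Big|_{s=0}=\lambda\operatorname{var}_Q\big(\mathbb E_Q[\psi|Y]\big)-\operatorname{var}_Q(\psi).\tag{8}$$

Let $\mathsf K_Q\psi:=\mathbb E_Q[\mathbb E_Q[\psi|Y]\,|X]$. This operator is self-adjoint and positive semidefinite on $L^2(Q)$. It preserves constants and non-decreasing functions. Below, expectations and probabilities without a subscript refer to $Q^\star$.

*Step 1: choosing the side.* Let $\rho^2$ be the largest eigenvalue of $\mathsf K_{Q^\star}$ on mean-zero functions. By (8), $\lambda\rho^2\le1$.

The operator acts on the increments $\Delta\psi(x):=\psi(x+1)-\psi(x)$ by a non-negative matrix. The Perron–Frobenius theorem therefore gives a non-constant, non-decreasing $\varphi$ with

$$\mathbb E\varphi=0,\qquad\mathsf K_{Q^\star}\varphi=\rho^2\varphi.$$

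Put $\xi(y):=\mathbb E[\varphi|Y=y]$, which is non-decreasing with mean zero, and $A_x(y):=\Pr(X\le x|Y=y)$.

Reversing both alphabets exchanges the two sets in the lemma and replaces $\varphi$ by $-\varphi$. We may thus assume

$$\mathbb E[\xi A_e\bar A_e]\le0.\tag{9}$$

We show that $J$ is then concave on $\mathcal C_e^+$.

*Step 2: comparing posterior means.* Let $\mathcal V$ be the space of functions that are constant on $\{e+1,\dots,n\}$. Take $Q=Q^\star\ell\in\mathcal C_e^+$ and a non-decreasing $\psi\in\mathcal V$. Expanding $\ell$ and $\psi$ in the indicators $1\{X>x\}$ gives

$$\mathbb E_Q[\psi|y]-\mathbb E[\psi|y]=\frac{\operatorname{cov}(\ell,\psi|y)}{\mathbb E[\ell|y]}=A_e(y)\bar A_e(y)\,u(y),$$

where

$$u(y):=\frac1{\mathbb E[\ell|y]}\sum_{x,x'\le e}\Delta\ell(x)\,\Delta\psi(x')\,\frac{A_{\min(x,x')}(y)}{A_e(y)}\cdot\frac{\bar A_{\max(x,x')}(y)}{\bar A_e(y)}.$$

For $x\le e$, the $\mathrm{TP}_2$ property makes each of the following non-increasing in $y$:

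$$\frac1{\mathbb E[\ell|y]},\qquad\frac{A_x(y)}{A_e(y)}=\Pr(X\le x\mid X\le e,y),\qquad\frac{\bar A_x(y)}{\bar A_e(y)}=\frac1{\Pr(X>e\mid X>x,y)}.$$

Hence $u$ is non-negative and non-increasing.

Let $y_0$ be the first $y$ with $\xi(y)\ge0$. Then $\xi(y)u(y)\le u(y_0)\xi(y)$ for all $y$, and (9) yields $\mathbb E[\xi A_e\bar A_eu]\le0$. Since the channel is the same under $Q$ and $Q^\star$,

$$\mathbb E[\varphi\,\mathsf K_Q\psi]=\mathbb E\big[\xi\,\mathbb E_Q[\psi|Y]\big]\le\mathbb E\big[\xi\,\mathbb E[\psi|Y]\big]=\rho^2\,\mathbb E[\varphi\psi].\tag{10}$$

*Step 3: bounding the Hessian.* Let $\Pi$ replace a function on $\{e+1,\dots,n\}$ by its $Q^\star$-average there. Since $\ell$ is constant on that set, $\Pi$ is also the orthogonal projection onto $\mathcal V$ in $L^2(Q)$.

The operator $\Pi\mathsf K_Q$ on $\mathcal V$ is self-adjoint and positive semidefinite, and it preserves constants and non-decreasing functions. Let $\kappa$ be its largest eigenvalue on functions of $Q$-mean zero. As in Step 1, it has a non-constant, non-decreasing eigenfunction $\psi\in\mathcal V$ with this eigenvalue.

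The function $f:=\mathsf K_Q\psi$ is non-decreasing, so

$$\mathbb E[\varphi(f-\Pi f)]=\Pr(X>e)\operatorname{cov}(\varphi,f\mid X>e)\ge0.$$

Together with (10), this gives

$$\kappa\,\mathbb E[\varphi\psi]=\mathbb E[\varphi\,\Pi f]\le\rho^2\,\mathbb E[\varphi\psi].$$

Two non-constant, non-decreasing functions have positive covariance under a law of full support. Hence $\kappa\le\rho^2\le1/\lambda$.

Every direction within $\mathcal C_e^+$ at $Q$ has the form $Q\psi'$ with $\psi'\in\mathcal V$ and $\mathbb E_Q\psi'=0$. The second derivative (8) is non-positive in all these directions, which proves concavity. ∎

The following consequence is used twice.

**Lemma 4.** *Let $W$ be $\mathrm{TP}_3$ with positive entries, let $Q^\star$ be a local maximizer of $J$, and let $Q\lhd Q^\star$ be positive.*

1. *$\max\{J(Q\vee Q^\star),J(Q\wedge Q^\star)\}\ge J(Q^\star)-d(Q,\mathsf BQ)$.*
2. *If $W$ is strict and $\mathsf BQ=Q$, then $Q$ and $Q^\star$ are comparable under $\preceq$.*

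*Proof.* Choose $e$ so that $Q\vee Q^\star\in\mathcal C_e^+$ and $Q\wedge Q^\star\in\mathcal C_e^-$. By Lemma 2 and reversal symmetry, we may assume that $J$ is concave on $\mathcal C_e^+$. Put $U:=Q\vee Q^\star$. Concavity, (7) and summation by parts give

$$J(Q^\star)\le J(U)-\sum_{x<n}\big[a_x(\mathsf BU)-a_x(U)\big]\,\big[U(X>x)-Q^\star(X>x)\big].\tag{11}$$

The second bracket lies in $[0,1]$. By Lemma 1, $\mathsf BU\succeq(\mathsf BQ)\vee Q^\star$, so the first bracket is at least $-|a_x(\mathsf BQ)-a_x(Q)|$. This proves part 1.

For part 2, suppose that $U$ differs from both $Q$ and $Q^\star$. By strictness, $a(\mathsf BU)$ exceeds both $a(Q)$ and $a(Q^\star)$, and hence $a(U)$, in every coordinate. Then (11) gives $J(Q^\star)<J(U)$. This is impossible, because $Q^\star$ is a critical point of $J$ and $J$ is concave on $\mathcal C_e^+$. ∎

**Proof of Theorem 1.** Let $\Theta^<$ be the set of $\theta$ such that, for some $k\ge1$, we have $a(\Gamma_k(\theta))<a(Q^\star)$ in every coordinate. Define $\Theta^>$ with the reverse inequality.

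Both sets are open in $[1,n]$. They are disjoint, since each strict inequality persists under $\mathsf B$. Moreover $1\notin\Theta^>$ and $n\notin\Theta^<$. By connectedness, some $\theta$ belongs to neither.

Let $Q$ be a limit point of $\Gamma_k(\theta)$. By part 1 of Lemma 1, $D_{\mathsf{KL}}(\Gamma_k(\theta)\|\Gamma_{k+1}(\theta))\to0$. Hence $Q$ is a fixed point of $\mathsf B$, and in particular positive. By (4), $Q\lhd Q^\star$, so Lemma 4 shows that $Q$ and $Q^\star$ are comparable.

If they were distinct, part 2 of Lemma 1 would make the comparison strict in every coordinate. Some iterate would then satisfy the same strict inequalities, contrary to the choice of $\theta$. Thus $Q^\star$ is the only limit point.

The last assertion follows because every $\Gamma_k$ is monotone in $\theta$. ∎

**Proof of Corollary 1.** Let $W$ be strict. Its rows are distinct, so $I(Y;T)=I(Y;X)$ only if $T$ determines $X$. The supremum in (1) is attained with $n+1$ symbols [2], so $\mathsf{IB}(R)<\mathsf{IB}(H(X))$ for $R<H(X)$. The concave function $\mathsf{IB}$ therefore has a supergradient $\beta>0$ at $R$.

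An optimal $T$ then minimizes $\mathbb E[F_\beta(P_{X|T})]$, and the minimum is the convex envelope of $F_\beta$ at $P_X$. Take a supporting hyperplane of the envelope at this interior point. Every posterior $P_{X|T=t}$ of positive weight must be a contact point, so all of them maximize (2) for one common $g$. By Theorem 1 they form a chain. Sorting them makes $P_{XT}$ a $\mathrm{TP}_2$ matrix.

Now let $W$ be any $\mathrm{TP}_3$ channel. If $R=0$ or $W$ has rank one, take $T$ constant. If $R\ge H(X)$, take $T=X$.

Otherwise, multiply $W$ on both sides by the row-normalized matrices $(s^{(i-j)^2})_{i,j}$ with $0<s<1$, all of whose minors are positive [13]. By Cauchy–Binet, the resulting channels are strict, and they converge to $W$ as $s\downarrow0$. Choose sorted optimal encoders with $n+1$ symbols and pass to a convergent subsequence. The limit is $\mathrm{TP}_2$ and feasible. It is optimal because, by (C), $I(Y;T)$ is continuous in $W$ uniformly over encoders. ∎

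## Appendix B: Proofs from Section III

**Proof of Lemma 3.** Write $a^j:=a(\Gamma_j(\theta))$ for $j\ge1$. By (4), $\Gamma_j(\theta)\lhd\Gamma_k(\theta)$ whenever $j<k$. Thus $v=a^k-a^j$ has a *cut*: a half-integer $c\in(0,n)$ with $v_x\le0$ for $x<c$ and $v_x\ge0$ for $x>c$. It follows that

$$\tfrac12\|v\|_1\le\sum_x(x-c)v_x\le\Big|\sum_xxv_x\Big|+n\Big|\sum_xv_x\Big|.\tag{12}$$

Let $p_j$ and $q_j$ be the $\ell_1$-norms of the positive and negative parts of $a^{j+1}-a^j$. Both $\Gamma_{j+1}(\theta)$ and $\Gamma_{j+2}(\theta)$ lie below $\mathsf B(\Gamma_j(\theta)\vee\Gamma_{j+1}(\theta))$. By part 4 of Lemma 1, this distribution is within distance $\lambda p_j$ of $\Gamma_{j+1}(\theta)$. Hence $p_{j+1}\le\lambda p_j$. Likewise $q_{j+1}\le\lambda q_j$.

Suppose that $p_j+q_j>\eta$ for all $j\le K(\eta)$. Put

$$\eta':=\frac{\eta}{4\mu},\qquad N:=1+\frac{4nL}{\eta'},$$

and call step $j$ *balanced* if $\min\{p_j,q_j\}\ge\eta'$.

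*There are at most $N^2$ balanced steps.* Let $j$ be balanced and $k>j$. Compare the cuts of $a^{j+1}-a^j$ and $a^k-a^{j+1}$. The two vectors have the same weak sign either everywhere to the left of the first cut or everywhere to its right. Hence

$$\|a^k-a^j\|_1\ge\min\{p_j,q_j\}\ge\eta'.$$

By part 5 of Lemma 1, the points $(\sum_xa^j_x,\sum_xxa^j_x)$ lie in a rectangle with sides $L$ and $nL$. Cover it with at most $N^2$ half-open cells with sides $\eta'/(4n)$ and $\eta'/4$. By (12), two iterates in one cell are at distance less than $\eta'$. Each cell therefore contains at most one balanced step.

*Runs of unbalanced steps are short.* An unbalanced step is either *upward*, with $q_j<\eta'$ and $p_j>3\eta/4$, or *downward*, with the roles exchanged. After an upward step, $q_{j+1}\le\lambda q_j<\eta/4$, so the next step is not downward. Symmetrically, a downward step is not followed by an upward one.

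All steps of a run thus move $\sum_xa^j_x$ in the same direction, each by more than $\eta/2$. A run has length at most $2L/\eta\le N-1$.

The total number of steps is at most $N^2+(N^2+1)(N-1)<2N^3\le K(\eta)$, a contradiction. ∎

**Proof of Theorem 2.** Define

$$\Theta^-:=\{\theta:\ \Gamma_K(\theta)\preceq Q''\text{ for some }\eta\text{-optimal }Q''\succeq Q^\star\},$$

$$\Theta^+:=\{\theta:\ \Gamma_K(\theta)\succeq Q'\text{ for some }\eta\text{-optimal }Q'\preceq Q^\star\}.$$

These sets are closed, since the simplex is compact, $J$ is continuous, and $\preceq$ is a closed relation. Taking $Q^\star$ itself shows that $1\in\Theta^-$ and $n\in\Theta^+$.

Fix any $\theta$. Lemma 3 gives $j\le K$ such that $Q:=\Gamma_j(\theta)$ satisfies $d(Q,\mathsf BQ)\le\eta$. By (4), $Q\lhd Q^\star$. By Lemma 4, either $Q\vee Q^\star$ or $Q\wedge Q^\star$ is $\eta$-optimal.

In the first case, Lemma 1 shows that $\mathsf B^{K-j}(Q\vee Q^\star)$ is $\eta$-optimal and lies above both $\Gamma_K(\theta)$ and $Q^\star$. Thus $\theta\in\Theta^-$. In the second case, $\theta\in\Theta^+$.

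Two non-empty closed sets that cover $[1,n]$ must intersect. Any $\theta$ in the intersection has the required property. ∎

**Proof of Theorem 3.** By (C), we can choose an inverse-polynomial $\zeta\le\varepsilon/4$ such that distributions within total variation $2\zeta$ have values of $J$ within $\varepsilon/2$. Set

$$M:=\lceil2n/\zeta\rceil,\qquad h:=\frac{\zeta}{nM},\qquad\eta:=\frac{\zeta h}4,\qquad K:=K(\eta).$$

The procedure uses the tilts $t_i=ih$ for $i\in[M]$, and a $\zeta$-net of means on each curve.

*Correctness.* The function $V(t):=\max_Q\{J(Q)+t\,\mathbb E_QX\}$ is convex, with slopes in $[1,n]$. Its second differences at $t_1,\dots,t_M$ sum to at most $nh$. Hence some $i\in[M]$ satisfies

$$V(t_i+h)+V(t_i-h)-2V(t_i)\le h\zeta/2.$$

Apply Theorem 2 to this tilt, obtaining $Q^\star$, $\theta$, $Q'$ and $Q''$. We have

$$V(t_i+h)\ge V(t_i)-\eta+h\,\mathbb E_{Q''}X,\qquad V(t_i-h)\ge V(t_i)-\eta-h\,\mathbb E_{Q'}X.$$

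Adding these gives $\mathbb E_{Q''}X-\mathbb E_{Q'}X\le\zeta/2+2\eta/h=\zeta$.

The Wasserstein distance $\sum_x|Q_1(X>x)-Q_2(X>x)|$ dominates total variation. For stochastically ordered distributions it equals the difference of the means. Since $\Gamma_K(\theta)$ and $Q^\star$ both lie between $Q'$ and $Q''$, they are within $\zeta$ in this distance.

Because the curve is monotone, some listed point is within $\zeta$ of $\Gamma_K(\theta)$, and hence within $2\zeta$ of $Q^\star$. The tilt adds between $0$ and $\zeta$ to the objective, so $J(Q^\star)\ge\max J-\zeta$. The listed point is therefore $3\varepsilon/4$-optimal, which leaves $\varepsilon/4$ for rounding.

*Running time and precision.* By (6) and part 4 of Lemma 1,

$$d(\Gamma_K(\theta),\Gamma_K(\theta'))\le2\lambda^K|\theta-\theta'|/W_{\min}.$$

The mean is $n$-Lipschitz with respect to $d$, and it is monotone along the curve. Each of the $O(n/\zeta)$ net points is thus found in $O(K\log\mu+\log(n/(\zeta W_{\min})))$ bisection steps. Each step applies $\mathsf B$ a total of $K$ times.

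An error in the coordinates $a$ is amplified by at most $\mu^K$ over the remaining iterations. The logarithms in (3) are evaluated only at numbers that are at least $W_{\min}$. Polynomially many bits therefore suffice, both for the arithmetic and for the entries of $W$ and $g$. ∎

**Proof of Theorem 4.** Put $\kappa:=\varepsilon/10$.

*Step 1: removing zero entries.* Follow $W$ by the channel $G(y'|y)\propto s^{|y-y'|}$ with $0<s\le1/2$. All minors of $G$ are non-negative [13], so $WG$ is $\mathrm{TP}_3$. Its entries are at least $s^m/3$.

The channel $G$ changes its input with probability at most $4s$. By (C), an inverse-polynomial $s$ changes $I(Y;T)$ by at most $\kappa$ for every encoder. At a total cost of $2\kappa$, we may thus assume that $\log(1/W_{\min})$ is polynomial in $m$ and $1/\varepsilon$.

*Step 2: a convex program.* Put $z(Q):=(Q,H(Q),H(QW))$, and let $\mathcal K$ be the convex hull of these points. Its squared diameter is at most $D^2:=2+\log^2n+\log^2m$. For a parameter $C\ge1$, define

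$$\Psi(z_1,z_2,z_3):=-z_3-C\|z_1-P_X\|_2^2-C\,(H(X)-R-z_2)_+^2.$$

This function is concave, with a $2C$-Lipschitz gradient. The posteriors of an optimal encoder show that $\max_{\mathcal K}\Psi\ge\mathsf{IB}(R)-H(Y)$.

We use the Frank–Wolfe method [17]. Start at $z(P_X)$. At each step, find a $Q$ that maximizes $\langle\nabla\Psi(z),z(Q)\rangle$ within $\kappa$. Then replace $z$ by $\bar\gamma z+\gamma z(Q)$, where $\gamma:=\kappa/(CD^2)$.

The function of $Q$ to be maximized has the form

$$\langle c,Q\rangle+\beta H(Q)-H(QW),\qquad\|c\|_\infty\le2C,\quad0\le\beta\le2C\log n.$$

Raising $\beta$ to $\beta':=\beta+\kappa/(2\log n)$ adds between $0$ and $\kappa/2$ to it. The result is $\beta'J(Q)$ with $\lambda=1/\beta'$ and $g=c/\beta'$. Theorem 3 therefore performs each step in time polynomial in $n$, $m$, $C$ and $1/\varepsilon$.

By concavity and smoothness, the optimality gap $E_k$ after $k$ steps satisfies

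$$E_{k+1}\le\bar\gamma E_k+\gamma\kappa+C\gamma^2D^2,\qquad E_0\le\log m.$$

After polynomially many steps, $E_k\le3\kappa$. The current point is an explicit mixture $z=\sum_t\pi_tz(Q_t)$, and

$$z_3\le H(Y)-\mathsf{IB}(R)+3\kappa,\qquad\|z_1-P_X\|_2^2+(H(X)-R-z_2)_+^2\le\frac{1+\log m}C.$$

*Step 3: the encoder.* Define $P_{T|X}(t|x):=\pi_tQ_t(x)/z_1(x)$. The denominator is positive because the mixture includes $P_X$.

Under the input law $z_1$, this encoder has $H(X|T)=z_2$ and $H(Y|T)=z_3$. Changing the input law to $P_X$ moves the joint law of $(X,Y,T)$ by $\frac12\|z_1-P_X\|_1$ in total variation. By (C), a polynomially large $C$ and sufficiently fine rounding ensure

$$I(X;T)\le R+\kappa,\qquad I(Y;T)\ge\mathsf{IB}(R)-4\kappa.$$

Finally, replace $T$ by an erasure symbol, independently of $X$, with probability $\kappa/(R+\kappa)$. The rate is now at most $R$. Since $I(Y;T)\le I(X;T)\le R+\kappa$ before erasure, the relevance drops by at most $\kappa$. The total loss, including Step 1, is at most $7\kappa<\varepsilon$. ∎

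**Proof of Corollary 2.** Rescale so that $\sigma=1$. Let $U$ be the unperturbed variable and $V:=U+N^{\mathsf G}$. For small $\zeta>0$, let $A$ be the least multiple of $\zeta$ that is at least $\sqrt{(S+1)/\zeta}$. Quantize both variables with cells of width $\zeta$ on $[-A,A]$ and two tail cells. Each tail cell has probability at most $\zeta$.

The Gaussian kernel is totally positive. Integrating its minors over ordered cells shows that the joint law of $(\hat U,\hat V)$ is $\mathrm{TP}_3$ [13]. After deleting null cells, both of its channels are $\mathrm{TP}_3$.

We next show that

$$\Delta:=\max\{I(U;V|\hat U),\,I(U;V|\hat V)\}=O(\zeta\log(S/\zeta)).$$

The first term is at most $\frac12\mathbb E\log(1+\operatorname{var}(U|\hat U))$. The inner cells contribute at most $\zeta^2/2$. A tail cell of probability $p$ contributes at most $\frac p2\log(1+S/p)$.

For the second term, consider an inner cell of $\hat V$. The conditional density of $V$ given $U$ and the cell, evaluated at $V$, is at most $\zeta^{-1}\exp(\zeta|N^{\mathsf G}|+\zeta^2/2)$. Comparing with the uniform density shows that the inner cells contribute at most $\zeta+\zeta^2/2$.

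Now let $E$ be the event that $V$ lies in a given tail cell. Put $p:=\Pr(E)$ and $p(U):=\Pr(E|U)$. The differential entropies satisfy

$$pH(V|E)\le\frac p2\log\frac{2\pi e(S+1)}p,\qquad-pH(V|U,E)\le\mathbb E\Big[p(U)\log\frac1{p(U)}\Big]\le p\log\frac1p.$$

This proves the bound on $\Delta$. It applies whichever of $U,V$ plays the role of $X$.

An encoder of $\hat X$ is also an encoder of $X$, with the same rate and at least the same relevance. This gives the first inequality of the corollary.

Conversely, take any encoder $T$ of $X$. Then

$$I(Y;T)\le I(\hat Y;T)+I(X;Y|\hat Y)\le I(\hat Y;T)+\Delta.$$

Generate $\hat T$ from $\hat X$ using $P_{T|\hat X}$. Its rate is $I(\hat X;T)\le I(X;T)$, and

$$D_{\mathsf{KL}}(P_{\hat X\hat YT}\|P_{\hat X\hat Y\hat T})=I(\hat Y;T|\hat X)\le\Delta.$$

Pinsker's inequality and (C) give

$$I(\hat Y;\hat T)\ge I(Y;T)-O\big(\sqrt\zeta\,\log^{3/2}(S/\zeta)\big).$$

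An inverse-polynomial $\zeta$ makes this loss at most $\varepsilon/2$. Theorem 4, applied with accuracy $\varepsilon/2$, completes the proof. ∎

**Proof of Corollary 3.** Put $p:=\min_xP_X(x)$. If $\|Q/P_X-1\|_\infty\le\tau\le1/2$, then both divergences in (5) equal $1+O(\tau)$ times half the corresponding $\chi^2$-divergences. The ratio of the latter is unchanged when $Q-P_X$ is rescaled.

Hence, for an absolute constant $c\in(0,1)$, some $Q$ with $\|Q/P_X-1\|_\infty\ge c\varepsilon$ has ratio at least $\beta_{\mathsf{IB}}-\varepsilon/2$ in (5). By Pinsker's inequality, $D:=D_{\mathsf{KL}}(Q\|P_X)\ge2(c\varepsilon p)^2$.

Let $T$ be binary, with $\Pr(T=1)=s:=c^2\varepsilon^3p^3/4$ and $P_{X|T=1}=Q$. Bounding the divergence of the other posterior by its $\chi^2$-divergence gives

$$sD\le I(X;T)\le sD+2s^2/p\le(1+\varepsilon/4)sD.$$

Also $I(Y;T)\ge(\beta_{\mathsf{IB}}-\varepsilon/2)sD$.

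Put $R_0:=2s(c\varepsilon p)^2$, so that $R_0\le I(X;T)$. Since $\mathsf{IB}(R)/R$ is non-increasing,

$$\beta_{\mathsf{IB}}-3\varepsilon/4\le\mathsf{IB}(R_0)/R_0\le\beta_{\mathsf{IB}}.$$

It remains to apply Theorem 4 at rate $R_0$ with accuracy $\varepsilon R_0/8$. ∎
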